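# Momentum tuned by the observed convergence rate: a sharp threshold for acceleration beyond quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Pollock, Xue and Zhu proposed setting the momentum of a first-order method from the ratio $\rho_k$ of successive residual norms, so that the strong convexity parameter is not needed. We study when this feedback accelerates on general smooth strongly convex functions with condition number $\kappa$. With gradient residuals it does not: for every averaging window, their adaptive Nesterov method can need order $\kappa$ iterations to halve the residual. We then measure the residual in energy, which requires the optimal value, and use the momentum $\rho_k^p$. This method is accelerated if and only if $p\ge3$. For $p>3$, its worst-case convergence factor is $1-\sqrt{2/((p-1)\kappa)}+O(1/\kappa)$, and the constant tends to the information-theoretic optimum as $p\downarrow3$. The upper bound credits each step with the curvature at the current iterate. The same iteration has the optimal order on convex functions and under Hölderian growth.

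## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is convex with a Lipschitz continuous gradient. After rescaling, the Lipschitz constant is at most $1$. For $0\le\mu<1$, let $\mathcal F_\mu$ be the class of such functions that are $\mu$-strongly convex, in any finite dimension, and put $\kappa=1/\mu$. We write $x^*$ for a minimizer and $f^*=f(x^*)$.

Gradient descent (GD) with step size $1$ reduces the distance to $x^*$ by the factor $1-\mu$ per step. Nesterov's accelerated gradient method (NAG) [14] achieves $1-\Theta(\sqrt\mu)$. The triple momentum method [20] and the information-theoretic exact method [17] achieve $1-\sqrt\mu$, which no deterministic first-order method can improve [6]. These accelerated methods require $\mu$.

Several approaches avoid this requirement. Restart schemes recover the optimal order, in a particularly simple way when $f^*$ is known [15]. Momentum based on Polyak steps uses $f^*$ in place of restarts, with the guarantee $1-\Theta(\mu^{3/4})$ [3]. The closed-loop damping of [13] also uses $f^*$ and is near-optimal on convex functions, and the recent single-loop method of [1] uses $f^*$ to treat convex and strongly convex functions together. Without $f^*$, NAG-free [4] is locally accelerated. Bundle-level methods [10] and subspace methods [12] are globally accelerated, at the cost of a subproblem per step. As far as we know, none of these guarantees has a constant that approaches the optimal one.

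Hu, Pollock, Xue and Zhu [9], following [2], use a different principle. Optimal parameters can be written in terms of the convergence factor, so they substitute the *observed* factor $\rho_k$, a geometric mean of ratios of residual norms. For NAG this gives the momentum $\rho_k/(2-\rho_k)$. Their analysis of adaptive NAG concerns quadratics, with $\rho_k$ replaced by a spectral radius. Their experiments suggest that the practical method also accelerates on nonlinear problems and benefits from local curvature. They propose extending the principle to other momentum methods and basing it on Lyapunov functions.

In this work, we show that the success of the principle beyond quadratics depends on how the residual is measured and on the slope $p$ of the momentum at $\rho_k=1$.

1. With gradient residuals, adaptive NAG is not accelerated, whatever the window and the slope (Theorem 3.4).
2. With energy residuals and momentum $\rho_k^p$, acceleration holds exactly when $p\ge3$ (Theorems 2.5, 2.6 and 3.3). The momentum formulas of [9] have slope $2$.
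3. For $p>3$ we find the exact leading constant. The bound depends only on the curvature along the trajectory (Theorem 2.5), and the method adapts to weaker growth conditions (Corollary 2.7).

In continuous time, the energy rule is closely related to Griewank's generalized descent [8], with sensitivity $(p-1)/2$, and to energy-conserving descent [5]. The number $3$ is also the critical coefficient of open-loop damping [16]. Our contributions are the discrete-time analysis, the rates and the lower bounds.

Section 2 presents the algorithm and its convergence analysis. Section 3 proves the lower bounds, and Section 4 concludes.

## 2. Adaptive Algorithms

We use the iteration
$$g_k=\nabla f(y_k),\quad x_k=y_k-g_k,\quad v_k=\beta_k(v_{k-1}-\gamma g_k),\quad y_{k+1}=x_k+v_k,\tag{2.1}$$
with a fixed $\gamma\in[1,2]$. Note that $x_k-x_{k-1}=v_{k-1}-g_k$. Thus $\gamma=1$ is NAG, and $\gamma=2$ is the asymptotic form of the optimized gradient method [11].

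The *node* of a query point $y$ is the triple
$$(x,g,h)=\bigl(y-\nabla f(y),\ \nabla f(y),\ 2f(y)-\|\nabla f(y)\|^2\bigr).$$
For two triples, set
$$Q_{ij}=h_i-h_j-2\langle g_j,x_i-x_j\rangle .$$
In these variables, the interpolation theorem of Taylor, Hendrickx and Glineur reads as follows.

**Lemma 2.1** ([18, Theorem 4]). *Let $0\le\mu<1$ and $m=\mu/(1-\mu)$. A finite family of triples consists of nodes of some $f\in\mathcal F_\mu$ if and only if*
$$Q_{ij}\ge m\|x_i-x_j\|^2\quad\text{for all }i,j.\tag{2.2}$$

### 2.1. Feedback from the energy residual

Define the energy residual $e_k\ge0$ by
$$e_k^2=2\bigl(f(y_k)-f^*\bigr)-\|g_k\|^2 .$$
The descent lemma gives $0\le f(x_k)-f^*\le e_k^2/2$.

**Algorithm 2.1** (Adaptive momentum with exponent $p$).

1. **Input:** $y_0$, $f^*$, $p>0$, $\gamma\in[1,2]$.
2. **For** $k=0,1,2,\dots$:
   - Compute $g_k=\nabla f(y_k)$, $x_k=y_k-g_k$ and $e_k$. If $e_k=0$, return the minimizer $x_k$.
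   - If $k=0$, set $v_0=0$. Otherwise set $\rho_k=e_k/e_{k-1}$ and $v_k=\rho_k^{\,p}(v_{k-1}-\gamma g_k)$.
   - Set $y_{k+1}=x_k+v_k$.

Write $R=\|y_0-x^*\|$. The worst-case convergence factor is
$$\rho^*(\mu)=\limsup_{k\to\infty}\ \sup_{f\in\mathcal F_\mu,\ y_0\ne x^*}\bigl(\|x_k-x^*\|/R\bigr)^{1/k}.$$
Table 1 summarizes what we prove about it.

**Table 1.** Worst-case factor of Algorithm 2.1 as $\mu\to0$.

| Exponent | $\rho^*(\mu)$ |
|---|---|
| $0<p<3$ | at least $1-O(\mu)$ |
| $p=3$ | $1-\Theta(\sqrt\mu)$ |
| $p>3$ | $1-\sqrt{\gamma\mu/(p-1)}+O(\mu)$ |

For the rest of this section, $p\ge3$ and $f\in\mathcal F_0$ has a minimizer. We normalize $x^*=0$ and $f^*=0$, and consider only indices with $e_k>0$. Constants $c,C>0$ depend only on $p$ and $\gamma$ unless stated otherwise. Put
$$q=p-2,\qquad \tau=\sqrt{\gamma/(p-1)}\le1 .$$

The *local curvature* $\mu_k$ is the largest number such that
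$$e_k^2\ge\mu_k\|x_k\|^2,\qquad 2\langle g_k,x_k\rangle\ge e_k^2+\mu_k\|x_k\|^2.\tag{2.3}$$
These are the inequalities (2.2) for the node of $y_k$ and the node $(0,0,0)$. Hence $\mu_k\ge0$, and $\mu_k\ge\mu$ if $f\in\mathcal F_\mu$. Also, $Q_{k,k+1}\ge0$ gives
$$2\langle v_k,g_{k+1}\rangle\ge e_{k+1}^2-e_k^2+2\|g_{k+1}\|^2.\tag{2.4}$$

### 2.2. Two monotone quantities

We first show that the feedback ties the momentum to the residual.

**Lemma 2.2.** *For all $k$, $\|v_k\|\le\tau e_k$.*

*Proof.* This holds for $k=0$. Assume it for $k$, and write $\rho=\rho_{k+1}$. By (2.4) and $\gamma\le2$,
$$\|v_k-\gamma g_{k+1}\|^2\le\|v_k\|^2+\gamma(e_k^2-e_{k+1}^2)\le\tau^2e_k^2\bigl[1+(p-1)(1-\rho^2)\bigr].$$
The bracket is at most $\rho^{-2(p-1)}$, by convexity of $t\mapsto t^{-(p-1)}$. Multiplying by $\rho^{2p}$ completes the induction. ∎

Let $b=(1+2\tau^2)/q\le3$, and define
$$S_k=be_k^2-\langle v_k,x_k\rangle,\qquad Z_k=\frac{S_k}{e_k^p},\qquad \Delta_k=e_k^p(Z_{k+1}-Z_k).$$
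If $p>3$, put $\eta=\gamma/2-\tau^2\in(0,1)$. If $p=3$, assume $f\in\mathcal F_\mu$ with $\mu>0$, and put $\eta=\sqrt{\mu/2}$. In both cases let $\zeta=\eta/11$.

**Lemma 2.3.** *For all $k$,*
$$\Delta_k\ge\max\bigl\{q\tau^2\mu_{k+1}\|x_{k+1}\|^2,\ \zeta e_k^2\bigr\}.$$

*Proof.* Write $\rho=\rho_{k+1}$ and $g=g_{k+1}$. Since $v_{k+1}/e_{k+1}^p=(v_k-\gamma g)/e_k^p$ and $x_{k+1}=x_k+v_k-g$,
$$\Delta_k=b(\rho^{-q}-1)e_k^2-\|v_k\|^2+\langle v_k,g\rangle+\gamma\langle g,x_{k+1}\rangle .$$
Lemma 2.2, (2.3) and (2.4) give
$$\Delta_k\ge\frac\gamma2\mu_{k+1}\|x_{k+1}\|^2+\|g\|^2+\Bigl(\frac\gamma2-\tau^2\Bigr)e_{k+1}^2+\varphi e_k^2,\tag{2.5}$$
where
$$\varphi=\Bigl(\tau^2+\frac12\Bigr)\Bigl[\frac2q(\rho^{-q}-1)-(1-\rho^2)\Bigr]\ge\frac12\bigl(\rho^2-1-\log\rho^2\bigr)\ge0 .$$
Since $p\ge3$, all four terms in (2.5) are nonnegative. By (2.3) and $\gamma-\tau^2=q\tau^2$, the first and third add up to at least $q\tau^2\mu_{k+1}\|x_{k+1}\|^2$.

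The first three terms add up to at least $\eta e_{k+1}^2$. For $p>3$ this is immediate. For $p=3$ it follows from
$$\tfrac12\mu\|x_{k+1}\|^2+\|g\|^2\ge\sqrt{2\mu}\,\langle g,x_{k+1}\rangle\ge\eta e_{k+1}^2 .$$
If $\rho^2\ge1/2$, we conclude that $\Delta_k\ge\eta e_k^2/2$. Otherwise $\varphi\ge\frac12(\log2-\frac12)>1/11$. ∎

Since $Z_0>0$, the sequence $Z_k$ is positive and increasing. Set
$$\Theta_k=\frac{S_k}{e_k^2},\qquad a_k=\frac{\Delta_k}{S_k}=\frac{Z_{k+1}}{Z_k}-1\ge\frac{\zeta}{\Theta_k}.\tag{2.6}$$
The second monotone quantity is a corrected squared distance:
$$D_k=\|x_k\|^2+KP_k,\qquad P_k=Z_k^{-2/q},\qquad K=\frac{112}{1-(1+\zeta/4)^{-2/q}} .$$
We will bound the residual through
$$V_k=\sqrt{P_kD_k},\qquad U_k=\bigl(4\sqrt{D_k}/Z_k\bigr)^{1/(p-1)}.$$

**Lemma 2.4.** *The sequence $D_k$ is nonincreasing. If $\Theta_k>4$, then*
$$D_k-D_{k+1}\ge\Delta_k\Bigl(\frac2{a_k}-\frac7\zeta\Bigr),\qquad D_{k+1}\le\|x_{k+1}\|^2+\frac{K\Delta_k}{\zeta}.\tag{2.7}$$
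*Moreover, $e_k\le U_k$ and $e_k^2\le4V_k$ for all $k$. Initially, $P_0\le CR^2$ and $D_0\le CKR^2$.*

*Proof.* By (2.3), $\|y_k\|^2=\|x_k+g_k\|^2\ge\|x_k\|^2+e_k^2$. For $k=0$ this gives the initial bounds. Together with Lemma 2.2, it also gives
$$\|x_{k+1}\|^2\le\|x_k+v_k\|^2\le\|x_k\|^2-2S_k+7e_k^2.\tag{2.8}$$
Note that $e_k^2=\Theta_k^{2/q}P_k$ and $P_{k+1}=(1+a_k)^{-2/q}P_k$.

**Case 1: $\Theta_k\le4$.** Here $e_k^2\le16P_k\le D_k$ and $a_k\ge\zeta/4$. Thus $K(P_k-P_{k+1})\ge112P_k\ge7e_k^2$, and (2.8) gives $D_{k+1}\le D_k$.

**Case 2: $\Theta_k>4$.** Now (2.8) gives $D_k-D_{k+1}\ge2S_k-7e_k^2>0$. Since $S_k=\Delta_k/a_k$ and $P_{k+1}\le e_k^2\le\Delta_k/\zeta$, we obtain (2.7). Lemma 2.2 gives $\Theta_k\le3+\|x_k\|/e_k$. Hence $e_k<\|x_k\|$ and $\Theta_ke_k\le4\|x_k\|$.

In both cases $e_k\le\sqrt{D_k}$ and $Z_ke_k^{q+1}=\Theta_ke_k\le4\sqrt{D_k}$. The latter says that $e_k\le U_k$. Finally,
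$$e_k^{2q}\le e_k^{q+1}D_k^{(q-1)/2}\le4D_k^{q/2}/Z_k=4V_k^q .$$
Since $q\ge1$, this gives $e_k^2\le4V_k$. ∎

### 2.3. Convergence rates

In a given step, either $Z_k$ or $D_k$ may change very little. However, the product of their relative changes is bounded below by the local curvature. This gives the main upper bound.

**Theorem 2.5.** *Let $p>3$, and let $f\in\mathcal F_0$ have a minimizer. Then Algorithm 2.1 satisfies*
$$f(x_k)-f^*\le\frac{e_k^2}2\le CR^2\exp\Biggl(-2\sqrt{\frac{\gamma}{p-1}}\ \sum_{j=1}^k\frac{\sqrt{\mu_j}}{1+C\sqrt{\mu_j}}\Biggr),$$
*where $C$ depends only on $p$ and $\gamma$.*

*Proof.* By Lemma 2.4, it suffices to bound
$$\log\frac{V_k}{V_{k+1}}=\frac1q\log(1+a_k)+\frac12\log\frac{D_k}{D_{k+1}}\ge0$$
from below. Let $0<s\le\min\{\sqrt{\mu_{k+1}},s_0\}$, where $s_0$ is a small constant.

**Case 1: $a_k\ge3q\tau s$.** If $s_0$ is small enough, the first term alone is at least $2\tau s$.

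**Case 2: $a_k<3q\tau s$.** If $s_0$ is small enough, then $a_k<\zeta/4$, so $\Theta_k>4$ by (2.6). Lemma 2.3 gives $\|x_{k+1}\|^2\le\Delta_k/(q\tau^2s^2)$. Inserting this in (2.7) yields
$$\frac{D_k}{D_{k+1}}-1\ge\frac{2/a_k-7/\zeta}{(q\tau^2s^2)^{-1}+K/\zeta}\ge2u,\qquad u:=\frac{q\tau^2s^2(1-Cs)}{a_k}>0 .$$
We have $(1+a_k)^2\ge1+2a_k$ and $(1+2u)^q\ge1+2qu$. Also, $(1+2a_k)(1+2qu)\ge(1+2\sqrt{qa_ku})^2$. Therefore
$$\log\frac{V_k}{V_{k+1}}\ge\frac1q\log\bigl(1+2q\tau s\sqrt{1-Cs}\bigr).$$

In both cases $\log(V_k/V_{k+1})\ge2\tau s(1-C_1s)$, for a constant $C_1$ that we may take to be at least $1/(2s_0)$. With $t=\sqrt{\mu_{k+1}}$, choose $s=t/(1+2C_1t)$. Then $s(1-C_1s)\ge t/(1+4C_1t)$. Summing over the steps proves the theorem. ∎

**Remark.** Theorem 2.5 assumes no global strong convexity and no relation between successive values of $\mu_j$. For a quadratic with Hessian $H\prec I$, the number $\mu_j$ is at least the Rayleigh quotient of $H$ at $x_j-x^*$. The theorem thus makes precise, for energy residuals, the use of local curvature observed in [9].

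**Theorem 2.6.** *As $\mu\to0$, $\rho^*(\mu)=1-\sqrt{\gamma\mu/(p-1)}+O(\mu)$ if $p>3$, and $\rho^*(\mu)=1-\Theta(\sqrt\mu)$ if $p=3$. In the latter case, every $f\in\mathcal F_\mu$ satisfies*
$$f(x_k)-f^*\le C\mu^{-1/4}R^2e^{-c\sqrt\mu\,k}.$$

*Proof.* For $f(y)=\mu y^2/2$ on $\mathbb R$, we have $e_k=\sqrt m\,|x_k|$ with $m=\mu/(1-\mu)$. Lemma 2.2 gives
$$|x_{k+1}|\ge(1-\mu)(1-\tau\sqrt m)|x_k|,$$
so $\rho^*(\mu)\ge1-\tau\sqrt\mu-O(\mu)$. For $p>3$, the matching upper bound follows from Theorem 2.5, since $\mu_j\ge\mu$ and $\mu\|x_k\|^2\le e_k^2$.

For $p=3$, we have $q=1$, $\zeta=\sqrt{\mu/2}/11$ and $K\le C/\zeta$. If $a_k\ge\zeta/7$, then $V_k/V_{k+1}\ge1+\zeta/7$. Otherwise $\Theta_k>7$, and (2.7) and Lemma 2.3 give
$$D_k-D_{k+1}\ge7\Delta_k/\zeta,\qquad D_{k+1}\le C\Delta_k/\mu .$$
Thus $V_k/V_{k+1}\ge1+c\sqrt\mu$ in both cases. Since $V_0\le C\sqrt K R^2$, the claim follows from Lemma 2.4. ∎

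For $\gamma=2$, the constant $\sqrt{2/(p-1)}$ tends to the optimal value $1$ as $p\downarrow3$. The same iteration also has the optimal orders (see [15]) under weaker assumptions.

**Corollary 2.7.** *Let $p>3$, and let $f\in\mathcal F_0$ have a minimizer $x^*$.*

1. *We have $f(x_k)-f^*\le CR^2/(k+1)^2$.*
2. *If $f(x)-f^*\ge\sigma\|x-x^*\|^2$ for all $x$, then $f(x_k)-f^*\le CR^2e^{-c\sqrt\sigma\,k}$.*
3. *If $f(x)-f^*\ge\sigma\|x-x^*\|^\nu$ near $x^*$, with $\sigma>0$ and $\nu>2$, then $f(x_k)-f^*=O(k^{-2\nu/(\nu-2)})$. The constant here also depends on $f$ and $y_0$.*

*Proof.* Since $\Theta_k=Z_ke_k^q\le Z_kU_k^q=4\sqrt{D_k}/U_k$, (2.6) gives
$$U_{k+1}\le U_k\Bigl(1+\frac{\zeta U_k}{4\sqrt{D_k}}\Bigr)^{-1/(p-1)}.$$
We have $U_k\le U_0\le CR$ and $D_k\le CR^2$. Hence $1/U_k$ increases by at least $c/R$ per step, which proves part 1.

In part 3, convexity extends the growth bound, with a smaller $\sigma$, to a ball containing all the $x_k$. In parts 2 and 3, the inequalities $e_k\le U_k$ and $P_k\le U_k^2$ then give
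$$D_k\le(U_k^2/2\sigma)^{2/\nu}+KU_k^2,$$
with $\nu=2$ in part 2. For $\nu=2$ we have $\sigma\le1/2$, so $U_k/\sqrt{D_k}\ge c\sqrt\sigma$. For $\nu>2$, the ratio $U_k/\sqrt{D_k}$ is at least a constant times $U_k^{1-2/\nu}$. Hence $U_k^{2/\nu-1}$ grows at least linearly. ∎

## 3. Lower Bounds

We prescribe a trajectory and obtain the objective from Lemma 2.1, as in [7, 12]. As in [12], the trajectory joins an initial segment to a geometrically decaying tail. Here the initial segment is a run on a one-dimensional quadratic, and the tail follows a smooth curve in a Hilbert space. Each application uses finitely many nodes, so restricting to their span gives a finite-dimensional example.

### 3.1. A slowly decaying tail

Let $\Phi(t)\in L^2(\mathbb R)$ be translates of a Gaussian, normalized so that $\langle\Phi(t),\Phi(t')\rangle=e^{-(t-t')^2/2}$. Then $\|\Phi'\|=1$, $\|\Phi''\|^2=3$ and
$$-\langle\Phi''(t),\Phi(t+T)\rangle=\psi(T):=(1-T^2)e^{-T^2/2}.$$
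For small $\epsilon>0$ and $t\ge-1$, define
$$\Gamma(t)=\bigl(\Phi(\phi(t)),\ \epsilon e^{-t}\bigr),\qquad \phi(0)=0,\quad \phi'(t)=\sqrt{1-\epsilon^2e^{-2t}} .$$
This curve has unit speed. It differs from $(\Phi,0)$ by $O(\epsilon)$, uniformly in $t$, and so does each of its derivatives. Direct computation gives
$$\langle\Gamma'(0),\Gamma(0)\rangle=-\epsilon^2,\qquad\langle\Gamma'(0),\Gamma(T)-\Gamma(0)\rangle\ge\epsilon^2(1-e^{-T})\quad(T\ge0).\tag{3.1}$$

Fix $\gamma\in[1,2]$, $p>0$ and $\theta>0$ with $(p-1)\theta<1$. For small $\omega>0$, let
$$M=\frac{3\theta}{\gamma(1-(p-1)\theta)},\qquad\varrho=e^{-M\omega^2},\qquad\beta=1-pM\omega^2+O(\omega^4).$$
With $\xi_k=\omega^{-1}\varrho^k\Gamma(\omega k)$, define the *tail* by
$$v_k=\xi_k-\xi_{k-1},\qquad x_k=\Bigl(1-\frac1\gamma\Bigr)\xi_{k-1}+\frac{\xi_k}{\gamma\beta},\qquad h_k=\frac{\|v_0\|^2}{\gamma\theta}\varrho^{2k}\qquad(k\ge0),$$
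$$g_k=\frac1\gamma\Bigl(v_{k-1}-\frac{v_k}\beta\Bigr)\qquad(k\ge1).$$
Then $v_k=\beta(v_{k-1}-\gamma g_k)$ and $x_k=x_{k-1}+v_{k-1}-g_k$, as in (2.1).

Put $t_k=\omega(k-1+1/\gamma)$. Taylor's formula gives $v_0=\Gamma'(0)+O(\omega)$ and
$$\begin{aligned}\hat x_k&:=\varrho^{-k}x_k=\omega^{-1}\bigl[\Gamma+\omega^2E\bigr](t_k),\\ \hat g_k&:=\varrho^{-k}g_k=-\frac\omega\gamma\Bigl[\Gamma''-\frac\omega\gamma\Gamma'''+(p-2)M\omega\Gamma'+O(\omega^2)\Bigr](t_k),\end{aligned}\tag{3.2}$$
where $E$ and $E'$ are bounded uniformly in $\omega$ and $\epsilon$. Finally, set
$$W_{ij}=(\varrho^{2i}+\varrho^{2j})\min\{\omega^2(i-j)^2,1\},\qquad w_i=\min\{i,1/\omega\}.$$

**Lemma 3.1.** *There are $c,C>0$, independent of $\epsilon$ and $\omega$, such that the following hold when first $\epsilon$ and then $\omega$ are chosen sufficiently small.*

1. *For all $i,j\ge0$, $\omega^2\|x_i-x_j\|^2\le CW_{ij}$. In particular, $\|x_i-x_0\|\le Cw_i$.*
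2. *For $i\ge0$ and $j\ge1$, $Q_{ij}\ge cW_{ij}$, provided that $\theta>1/2$ or $i,j\le c/\omega^2$.*
3. *If $u=\Gamma'(0)+O(\omega)$ is a unit vector, then $\langle u,x_i-x_0\rangle\ge\epsilon^2w_i/2$ for all $i\ge0$.*

*Proof.* Part 1 follows from $\|x_k-x_{k-1}\|\le C\varrho^k$ and $\|x_k\|\le C\varrho^k/\omega$.

For part 2, let $i\neq j$, $T=\omega(i-j)$ and $s=M\omega T$. Put
$$F=\langle\hat g_j,\hat x_j\rangle/h_0=\theta+O(\epsilon+\omega).$$
By the definition of $Q_{ij}$,
$$J:=\frac{Q_{ij}}{2h_0\varrho^{i+j}}=\frac{\langle\hat g_j,\hat x_j-\hat x_i\rangle}{h_0}+F(e^s-1)-\sinh s.\tag{3.3}$$
Since $2\varrho^{i+j}\cosh s=\varrho^{2i}+\varrho^{2j}$, we must show that $J\ge c\min\{T^2,1\}\cosh s$. We distinguish two cases, according to a large constant $T_0$.

**Case 1: $|T|\ge T_0$.** By (3.2),
$$J=\bigl(F-\tfrac12\bigr)e^s+\tfrac12e^{-s}-\theta\psi(T)+O(\epsilon+\omega).$$
If $\theta>1/2$, the first two terms add up to at least a constant times $\cosh s$. The same is true for any $\theta>0$ when $|s|$ is small, since their sum at $s=0$ is $F$. Choosing $T_0$ so that $|\psi|$ is small beyond $T_0$ settles this case.

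**Case 2: $|T|\le T_0$.** Unit speed gives $\langle\Gamma'',\Gamma'\rangle=0$ and $\langle\Gamma''',\Gamma'\rangle=-\|\Gamma''\|^2=-3+O(\epsilon)$. In particular,
$$\langle\Gamma''(t),\Gamma(t+T)-\Gamma(t)\rangle=1-\psi(T)+O(\epsilon T^2).$$
Insert (3.2) in (3.3), and use $\omega\le|T|$ to absorb the remainders. This gives
$$J=\theta(1-\psi(T))+\omega T\Bigl[\frac{3\theta}\gamma+(p-2)\theta M+(\theta-1)M\Bigr]+O\bigl((\epsilon+\omega)T^2\bigr).$$
The bracket vanishes by the choice of $M$. Since $1-\psi(T)\ge cT^2$ for $|T|\le T_0$, part 2 follows.

For part 3, let $T=\omega i$. Then
$$\omega(x_i-x_0)=\varrho^i\bigl(\Gamma(T)-\Gamma(0)\bigr)-(1-\varrho^i)\Gamma(0)+O(\omega\min\{T,1\}).$$
By (3.1), its inner product with $u$ is at least $\epsilon^2(1-e^{-T})-O(\omega\min\{T,1\})$. ∎

We now attach the initial segment. Consider nodes of the quadratic $\lambda y^2/2$ plus a constant, lying on one side of its minimizer. Placed along a unit vector $u$, they have the form
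$$\bigl(z-tu,\ -(G+At)u,\ \bar h+2Gt+At^2\bigr),\qquad t\ge0,\tag{3.4}$$
where $A=\lambda/(1-\lambda)$ and $G\ge0$. We call such a family a *ramp*.

**Lemma 3.2.** *Let $A\ge2m$. The nodes (3.4) satisfy (2.2) among themselves. They also satisfy it, in both orders, with any triple $(x,g,h)$ for which $\langle u,x-z\rangle\ge0$, $G+\langle g,u\rangle\ge0$ and*
$$\min\bigl\{\bar h-h-2\langle g,z-x\rangle,\ \ h-\bar h+2G\langle u,x-z\rangle\bigr\}\ge2m\|x-z\|^2.\tag{3.5}$$

*Proof.* Two ramp nodes give $Q=A(t-t')^2$. For a ramp node and $(x,g,h)$, the two values of $Q$ are the two expressions in (3.5), increased by
$$2t(G+\langle g,u\rangle)+At^2\quad\text{and}\quad2At\langle u,x-z\rangle+At^2,$$
respectively. It remains to use $\|x-z+tu\|^2\le2\|x-z\|^2+2t^2$. ∎

Both algorithms below commute with isometries and with the rescaling $f\mapsto a^2f(\cdot/a)$. We may therefore scale and place a one-dimensional run so that it ends at any prescribed point with any prescribed nonzero momentum.

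### 3.2. Exponents below three

**Theorem 3.3.** *Let $0<p<3$ and $\gamma\in[1,2]$. There is a constant $C$ with the following property. For every sufficiently small $\mu>0$ and every $N$, there are $f\in\mathcal F_\mu$ and $y_0\neq x^*$ such that Algorithm 2.1 satisfies*
$$\|x_k-x^*\|\ge C^{-1}(1-C\mu)^kR\qquad(0\le k\le N).$$

*Proof.* Run Algorithm 2.1 on $\lambda y^2/2$ from a positive point, and let $\chi_k=-v_k/e_k$. Then $\chi_0=0$ and $e_k=\sqrt A\,x_k$. While $\chi_k^2\le\gamma/2$, we have $\rho_{k+1}=(1-\sqrt A\chi_k)/(1+A)$ and
$$\chi_{k+1}=\rho_{k+1}^{p-1}\bigl(\chi_k+\gamma\sqrt A\rho_{k+1}\bigr)=\chi_k+\sqrt A\bigl(\gamma-(p-1)\chi_k^2\bigr)+O(A).$$
Since $p<3$, the coefficient of $\sqrt A$ is bounded below by a positive constant in this range. For small $A$, the sequence $\chi_k^2$ therefore crosses $\gamma/2$, and it overshoots by $O(\sqrt A)$. Fix such an $A$, and stop at the first crossing. The final value $\theta=\chi_k^2/\gamma$ satisfies $\theta>1/2$ and $(p-1)\theta<1$.

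Take the tail with this $\theta$ and with $\beta=\varrho^p$, and fix $\epsilon$. Place the one-dimensional run so that it ends at the tail point $x_0$ with momentum $v_0$. Its last squared residual is then $\|v_0\|^2/(\gamma\theta)=h_0$. Its nodes form a ramp with
$$z=x_0,\qquad u=v_0/\|v_0\|,\qquad\bar h=h_0,\qquad G=\sqrt{Ah_0}.$$

We check Lemma 3.2 for the tail node with index $i\ge1$. The first sign condition follows from Lemma 3.1. The second holds for small $\omega$, since $G$ is bounded below and $\|g_i\|=O(\omega)$. The first expression in (3.5) is $Q_{0i}$. The second is at least
$$G\epsilon^2w_i-C\omega w_i\ge cw_i .$$
By Lemma 3.1, both are at least $c\omega^2\|x_i-x_0\|^2$.

Thus all ramp nodes and all tail nodes with $i\ge1$ satisfy (2.2) with $m=c\omega^2$, after decreasing $c$. Letting one index tend to infinity shows that the node $(0,0,0)$ can be added. Given $\mu$, choose $\omega$ so that $m=\mu/(1-\mu)$. Apply Lemma 2.1 to the ramp, the first $N$ tail nodes and $(0,0,0)$.

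The resulting function has $x^*=0$ and $f^*=0$. Algorithm 2.1 follows the ramp and then the tail, where $e_k^2=h_k$ and $\rho_k=\varrho$. The ramp has bounded length, $R\le C/\omega$, and the tail satisfies $\|x_k\|\ge\varrho^k/(2\omega)$. Since $\varrho=1-O(\mu)$, the theorem follows. ∎

### 3.3. Gradient residuals

We now turn to the adaptive NAG method of [9]. Starting from $x_0$ and $v_0=0$, it is the iteration (2.1) with $\gamma=1$ and $\beta_k=B(\rho_k)$, where $B(\rho)=\rho/(2-\rho)$. With $r_k=\|\nabla f(x_k)\|$, the estimate is
$$\rho_k=\Bigl(\frac{\mathcal R_k}{\mathcal R_{k-l'}}\Bigr)^{1/l'},\qquad l'=\min\{k,l\},\qquad\mathcal R_k^2=r_k^2+r_{k-1}^2,\tag{3.6}$$
where we take $r_{-1}=r_0$. The value $l=\infty$ is the whole-history average, denoted by $l=k$ in [9].

**Theorem 3.4.** *Let $l\in\mathbb N\cup\{\infty\}$. Let $B$ be twice continuously differentiable on a left neighborhood of $1$, with $B(1)=1$ and $B'(1)=p>0$. There is $c>0$ such that, for every sufficiently small $\mu>0$, some $f\in\mathcal F_\mu$ and $x_0\ne x^*$ satisfy*
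$$\|\nabla f(x_k)\|\ge\tfrac12\|\nabla f(x_0)\|\qquad(0\le k\le c/\mu).$$

*Proof.* Take the tail with $\gamma=1$, $\theta=1/(p+1)$ and $\beta=B(\varrho)$. We choose small constants $\alpha$, $\epsilon$ and $\delta$ in this order, and then let $\omega$ be small. Only tail indices $k\le\delta/\omega^2$ are used, with $\delta\le\epsilon$. For these, (3.2) gives $\|g_k\|=\sqrt3\,\omega(1+O(\epsilon))$.

**Step 1: the ramp.** Let $n=\lceil(\sqrt3(1-\alpha)\omega)^{-1}\rceil$. Run the method for $n$ steps on $\lambda y^2/2$, with $\lambda=\epsilon/n^2$, and number the iterates from $-n$ to $0$.

As long as the momenta lie in $[0,1]$, each step has length at most $nr_{-n}$. It therefore decreases the gradient norm by at most $\epsilon r_{-n}/n$. By induction,
$$(1-\epsilon)r_{-n}\le r_k\le r_{-n},\qquad1-O(\epsilon/n)\le\beta_k\le1\qquad(-n<k\le0).$$
Hence the final momentum has length $nr_{-n}(1+O(\epsilon))$.

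**Step 2: the residuals and the junction.** For $k\ge1$, prescribe
$$r_k=\varrho^lr_{k-l}\quad(l<\infty),\qquad r_k=\varrho^{k+n}r_{-n}\sqrt{\frac2{1+\varrho^{-2}}}\quad(l=\infty).$$
Then (3.6), applied to the renumbered sequence, gives $\rho_k=\varrho$ for $k\ge2$. It also gives $1-O(\omega)\le\rho_1\le1$. Put $\beta_1=B(\rho_1)$, which does not depend on the scale of the run, and define
$$\tilde x_0=x_1-v_1/\beta_1=x_0+O(\omega),\qquad\tilde v_0=v_1/\beta_1+g_1=v_0+O(\omega).$$
Place the one-dimensional run so that it ends at $\tilde x_0$ with momentum $\tilde v_0$. The recursion (2.1) then leads to the tail state $(x_1,v_1)$ and continues along the tail.

At this scale, all the $r_k$ equal $\sqrt3(1-\alpha)\omega(1+O(\epsilon))$. For $k\ge1$, we can therefore write $r_k=(1-\alpha_k)\|g_k\|$ with $\alpha/2\le\alpha_k\le2\alpha$.

**Step 3: the additional queries.** To enforce $\nabla f(x_k)=(1-\alpha_k)g_k$, add for each $k\ge1$ the node
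$$\Bigl(x_k-(1-\alpha_k)g_k,\ \ (1-\alpha_k)g_k,\ \ h_k-(1-\alpha_k)(2-\alpha_k)\|g_k\|^2\Bigr).$$
For this node and the original node with index $k$, both values of $Q$ equal $\alpha_k(1-\alpha_k)\|g_k\|^2$. This suffices for (2.2) when $m\le\alpha/2$.

Each original or added node has the form
$$\bigl(x_i-a_ig_i,\ \ b_ig_i,\ \ h_i-2a_i\|g_i\|^2+O(\alpha\omega^2)\bigr),$$
with $0\le a_i\le1$ and $1-2\alpha\le b_i\le1$. For two such nodes with $i\ne j$, expansion gives
$$Q=b_jQ_{ij}+(1-b_j)(h_i-h_j)+2a_i\langle g_j-g_i,g_i\rangle+O(\alpha\omega^2).$$
In our range of indices,
$$\omega^2\le CW_{ij},\qquad|h_i-h_j|\le CW_{ij},\qquad\|g_i-g_j\|\le C\omega\sqrt{W_{ij}} .$$
Consequently $Q\ge b_jQ_{ij}-C(\alpha+\omega)W_{ij}$. For small $\alpha$, Lemma 3.1 shows that $Q\ge cW_{ij}$. The squared distance between the two nodes is at most $C\omega^{-2}W_{ij}$. Hence all these nodes satisfy (2.2) with $m=c\omega^2$.

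**Step 4: joining the ramp to the tail.** The nodes of all queries in Step 1, including those at the iterates, form a ramp with
$$u=\tilde v_0/\|\tilde v_0\|,\qquad G=r_0,\qquad z=\tilde x_0+r_0u=x_0+O(\omega),\qquad A\ge c\omega^2 .$$
The method does not use function values, so we may set $\bar h=h_0+C_1\omega^2$ with a large constant $C_1$.

Let $(x,g,h)$ be an original or added tail node with index $i\ge1$. By Lemma 3.1,
$$\langle u,x-z\rangle\ge\epsilon^2w_i/4,\qquad\|x-z\|\le Cw_i .$$
Moreover, $|\langle\Phi''(T),\Phi'(0)\rangle|=|T^3-3T|e^{-T^2/2}<3/2$ for all $T$. Thus, for small $\alpha$ and $\epsilon$,
$$|\langle g,u\rangle|\le\bigl(\tfrac32+O(\epsilon)\bigr)\omega\le G .$$

The first expression in (3.5) equals
$$b_iQ_{0i}+(1-b_i)(h_0-h_i)+C_1\omega^2+O(\omega^2).$$
For large $C_1$, this is at least $b_iQ_{0i}\ge c\omega^2w_i^2$.

The second expression is at least $G\epsilon^2w_i/2-C\omega^2i$. Since $\omega i\le\max\{\omega,\delta\}w_i$, it is at least $c\omega w_i\ge c\omega^2w_i^2$ when $\delta$ and $\omega$ are small. Lemma 3.2 therefore applies with $m=c\omega^2$.

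Given $\mu$, choose $\omega$ so that $m=\mu/(1-\mu)$. Lemma 2.1 provides a function in $\mathcal F_\mu$ on which the method follows the prescribed trajectory for at least $\lfloor\delta/\omega^2\rfloor$ steps. Throughout, $r_k=r_{-n}(1+O(\epsilon))\ge r_{-n}/2$. ∎

**Remark.** The constructed trajectory has $\rho_k\le1$, so capping the estimate at $1$ does not help. Using $r_1/r_0$ as the first estimate, as in [9], does not affect the proof. The theorem also gives $\|x_k-x^*\|\ge\frac\mu2\|x_0-x^*\|$ for $k\le c\kappa$. It therefore excludes an accelerated bound even with a prefactor polynomial in $\kappa$.

## 4. Conclusion

Tuning the momentum by the observed convergence rate can give global acceleration beyond quadratics, but the gradient-residual rule of [9] does not. With energy residuals, the exponent $3$ separates accelerated convergence from convergence no faster than that of GD. Just above this threshold, the method approaches the optimal constant without restarts or an estimate of $\mu$, and it benefits from the curvature at each iterate.

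The upper bounds require $f^*$ and a bound on the smoothness constant. The dimension of the examples in Section 3 grows with the number of steps. We have not determined the leading constant at $p=3$, and we have not treated the adaptive heavy-ball method of [9]. It would also be interesting to know whether a bound like Theorem 2.5 is possible when $f^*$ is unknown.
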